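# Forgetting Between NTK and NNGP: A Sharp Erasure Time for Random Training Inputs in Infinitely Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Langevin learning with weak noise, a wide network first fits its data according to the Neural Tangent Kernel (NTK) and then drifts toward the Neural Network Gaussian Process (NNGP) posterior. The Neural Dynamical Kernel (NDK) describes the outputs along this trajectory. Here we determine what the weights contain. We consider fully connected networks of fixed depth, initialized from the prior, with a Lipschitz, piecewise continuously differentiable activation and a nonsingular NNGP matrix. At infinite width, the Wiener chaos components of the predictor are sufficient statistics for the whole weight vector, and the divergence of the weight distribution from the posterior has a closed form at every time. For ReLU networks we then prove that drift erases each training input at a sharp time. We take the width to infinity first and then let the input dimension $d$ grow, with $P$ inputs uniform on the sphere, bounded labels, temperature $T\le d^{-4}$ and $P\log(1/T)=o(d)$. An example with NTK dual coefficient $\alpha$ is erased at time $T^{-1}(b_L\alpha^2/(d\log d))^2$, where $b_L$ is an explicit function of depth. Shortly before this time, exhaustive search recovers the input up to sign from one snapshot of the weights. After it, no estimator has nonvanishing correlation with the input, even if it knows all the other inputs and even though training on the example continues. The predictor does not change on this time scale.

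## I. Introduction

Avidan, Li and Sompolinsky [1] connected the NTK [2] and NNGP [3] theories through one Langevin process. A short gradient-driven phase fits the data. A long diffusive phase then moves the weights through the space of solutions, which provides a model of representational drift [4]. Since the training error is small throughout the second phase, it is natural to ask what this phase accomplishes. An influential proposal is that it discards information about the data [5]. Testing such a proposal for the weights requires their joint distribution, which a theory of the predictor does not supply.

Existing results describe parts of this problem. At equilibrium, Hron *et al.* [6] characterized the weight posterior of a wide network. Tiwary *et al.* [7] bounded its Poincaré constant, which controls the final rate of relaxation. Shwartz-Ziv and Alemi [8] computed information bounds for noiseless wide ensembles. For noisy training, Ye *et al.* [9] obtained privacy bounds that grow with training time, and bounds that saturate are known for convex losses [10].

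A separate literature reconstructs training inputs from weights. It uses stationarity conditions, or the displacement from a known initialization [11–14]. These works do not determine when reconstruction stops being possible during noisy training. We answer that question in the model of [1].

1. We identify the infinite-width law of the entire weight vector at any fixed time and positive temperature. Its density relative to the prior depends only on the chaos components of the predictor (Theorem 1).

2. We compute the Kullback–Leibler divergence of this law from the Bayesian posterior. It is determined by the mean training predictor at twice the elapsed time. For ReLU at low temperature it decays as $(Tt)^{-1/2}$ early in the diffusive phase (Theorem 2).

3. Our main result concerns infinitely wide ReLU networks with uniformly random inputs of large dimension $d$, under the conditions $T\le d^{-4}$ and $P\log(1/T)=o(d)$. Each input passes from almost exact recovery, up to sign, to chance level at an explicit time (Theorem 3). The upper and lower bounds match in the leading constant at every fixed depth.

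4. In the same regime the predictor is still at its NTK equilibrium when these transitions occur. They define a time scale $T^{-1}(d\log d)^{-2}$, between the scales $1$ and $T^{-1}$ of [1].

Proofs are in the Supplemental Information (SI). They use the fourth moment theory of Wiener chaos [15] and Le Cam's comparison of experiments [16]. The last step of the impossibility proof adapts the truncated second moment method for spiked models [17] and all-or-nothing transitions [18].

## II. Model

### A. Notations and Setup

Inputs are unit vectors in $\mathbb R^d$. The network has $L\ge1$ hidden layers of width $N$:

$$
z^1=W^1x,\qquad z^{l+1}=N^{-1/2}W^{l+1}\phi(z^l),\qquad f(x;\Theta)=N^{-1/2}\,a\cdot\phi(z^L). \tag{1}
$$

The activation $\phi$ is nonconstant, Lipschitz, and continuously differentiable outside a finite set. The training inputs are $X=(x_1,\dots,x_P)$, the labels are $Y\in\mathbb R^P$, and the loss is $U=\frac12|f_{\rm train}-Y|^2$.

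Let $\gamma$ be the standard Gaussian law of the weights $\Theta$. Learning follows

$$
d\Theta=-(\nabla U+T\Theta)\,dt+\sqrt{2T}\,dB,\qquad \Theta_0\sim\gamma . \tag{2}
$$

This is the model of [1] with initial and prior variances equal to one. Throughout, $T>0$ and $\beta=1/T$. The process is the reversible diffusion of the posterior $\pi=Z^{-1}e^{-\beta U}\gamma$.

We measure time by $s=Tt$. We write $\Theta_s$ for the weights at that time and $\mathsf P_s$ for their law. For small $s$, the noise displaces each weight by about $\sqrt{2s}$.

### B. Chaos Decomposition of the Neural Dynamical Kernel

Consider two networks whose weights have correlation $\rho$. Define

$$
Q^1=\rho\,x\cdot x',\qquad Q^{l+1}=\rho\,\mathbb E[\phi(z)\phi(z')],\qquad Q^{L+1}=\sum_{k\ge1}\rho^kC_k(x,x'). \tag{3}
$$

Here $z,z'$ are centered Gaussians with covariance $Q^l(\rho;x,x')$ and common variance $Q^l(1;x,x)$. The coefficients $C_k$ are positive semidefinite kernels. The kernels that we need are

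$$
K_{GP}=\sum_kC_k,\quad K_{NDK}(\tau)=\sum_kke^{-k\tau}C_k,\quad K_{NTK}=K_{NDK}(0),\quad V_\tau=-\partial_\tau K_{NDK}(\tau). \tag{4}
$$

A kernel without input arguments denotes its $P\times P$ training matrix.

**Chaos components:** Let $F_k(x;\Theta)$ be the projection of $f(x;\cdot)$ onto Hermite polynomials of total degree $k$ in the weights. With $\Theta'\sim\gamma$ independent,

$$
\mathbb E_{\Theta'}\,f\big(x;e^{-\tau}\Theta+\sqrt{1-e^{-2\tau}}\,\Theta'\big)=\sum_{k\ge1}e^{-k\tau}F_k(x;\Theta). \tag{5}
$$

The left side is the mean output after drifting for time $\tau$ without a learning signal. It can be computed from one snapshot of the weights.

**The Gaussian model:** Let $F^0_k(s,x)$ be independent centered Gaussian processes with covariances $e^{-k|s-s'|}C_k(x,x')$. Denote their joint law at one time by $\gamma_\infty$. Define

$$
F_k(s,x)=F_k^0(s,x)+\beta\int_0^ske^{-k(s-u)}C_k(x,X)\big(Y-f_{\rm train}(u)\big)du,\qquad f=\sum_kF_k . \tag{6}
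$$

Summing over $k$ gives a linear Volterra equation with bounded kernel $\beta K_{NDK}$. Thus Eq. (6) defines a unique Gaussian Markov process. Its mean predictor satisfies the integral equation of [1]. We define the matrix $M_T(s)$ by

$$
Y-\langle f_{\rm train}(s)\rangle=T\big[(K_{GP}+T)^{-1}+M_T(s)\big]Y. \tag{7}
$$

## III. The Law of the Weights in the Large Width Limit

**Theorem 1.** *Fix $d$, $L$, $T>0$, $s>0$ and a training set with $K_{GP}$ invertible. Let $N\to\infty$.*

*(a) The values of $f$ and of finitely many $F_k$, at finitely many inputs and times along Eq. (2), converge jointly in law to those of Eq. (6).*

*(b) Let $\mathcal E\subset\mathbb R^P$ be a Borel set whose boundary has Lebesgue measure zero. Let $\ell_N$ be the density of $\Pr(\Theta_s\in\cdot\,,\ f_{\rm train}(0)\in\mathcal E)$ relative to $\gamma$. Let $\ell_\infty$ be the corresponding density of the Gaussian model relative to $\gamma_\infty$. For every $\epsilon>0$ there is a bounded continuous function $G$ of finitely many $F_k(x_\mu)$ such that*

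$$
\limsup_N\mathbb E_\gamma|\ell_N-G|\le\epsilon,\qquad \mathbb E_{\gamma_\infty}|\ell_\infty-G|\le\epsilon .
$$

*(c) With $M=M_T(2s)$, the divergence $\mathrm{KL}(\mathsf P_s\|\pi)$ converges to*

$$
\Delta_T(s)=\tfrac12\Big[Y^\top MY+\operatorname{tr}\big((K_{GP}+T)M\big)-\log\det\big(I+(K_{GP}+T)M\big)\Big]. \tag{8}
$$

Part (a) is a version of the theory of [1], resolved by chaos degree. Part (b) says that no other feature of the weights distinguishes one training set from another in the limit. This is what permits statements about all estimators.

The proof uses reversibility. The squared norm of a density evolved for time $s$ is a correlation function at lag $2s$. Here that correlation function involves only the training outputs.

Define the NTK dual coefficients and a depth constant by

$$
\alpha=K_{NTK}^{-1}\big(Y-f_{\rm train}(0)\big),\qquad b_L=\frac{1}{2^{L+2}\pi}\sum_{l=1}^Ll^{3/2}. \tag{9}
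$$

At infinite width, $f_{\rm train}(0)\sim\mathcal N(0,K_{GP})$.

**Theorem 2.** *Under the assumptions of Theorem 1, $\Delta_0(s)=\lim_{T\to0}\Delta_T(s)$ exists and is finite for every $s>0$. If $\phi$ is ReLU and $x_\mu\ne\pm x_\nu$ for $\mu\ne\nu$, then*

$$
\Delta_0(s)\sim\frac{b_L}{\sqrt s}\sum_{\mu=1}^P\mathbb E\,\alpha_\mu^2\qquad(s\to0). \tag{10}
$$

The divergence comes from a square-root cusp of the ReLU NDK at zero lag.

## IV. Erasure of Training Inputs by Drift

Let $\phi$ be ReLU and fix $L$. The inputs are independent and uniform on the sphere. The labels are $y_\mu=y^*(x_\mu)$, where $y^*$ is any measurable function with $|y^*|\le1$ and may depend on $d$. We assume

$$
0<T\le d^{-4},\qquad P\log(1/T)=o(d). \tag{11}
$$

For example, $T=d^{-4}$ allows any $P=o(d/\log d)$. All limits in this section take $N\to\infty$ first and $d\to\infty$ second.

The **erasure time** of example $\mu$ is

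$$
s_\mu=\left(\frac{b_L\,\alpha_\mu^2}{d\log d}\right)^2,\qquad t_\mu=s_\mu/T. \tag{12}
$$

To read the weights, we use the rate at which Eq. (5) decays at lag $s$:

$$
S_s(x)=\sum_kke^{-ks}F_k(x;\Theta_s). \tag{13}
$$

The kernels depend on the inputs only through $c=x\cdot x'$. We write $V=V_{2s}(c=1)$.

**Theorem 3.** *Under these assumptions, fix $\epsilon,\theta\in(0,1)$ and a deterministic time $s=s(d)\ge\theta(d\log d)^{-2}$.*

*(a) After erasure. For each $\mu$,*

$$
\lim_{d\to\infty}\limsup_{N\to\infty}\ \sup_{\hat x}\ \mathbb E\Big[(\hat x\cdot x_\mu)^2\,\mathbf 1\{s\ge(1+\epsilon)s_\mu\}\Big]=0 .
$$

*The supremum is over all unit-vector estimators based on $\Theta_s$ and $(x_\nu)_{\nu\ne\mu}$.*

*For the next two parts, assume also that $s\le\theta^{-1}(d\log d)^{-2}$.*

*(b) Before erasure. Fix a finite $d^{-3}$-net of the sphere. Let $\Omega$ consist of the net points with*

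$$
|S_s(x)|\ge(1+\epsilon/8)\sqrt{2Vd\log d}.
$$

*With probability tending to one, $\Omega$ contains a point within $d^{-3}$ of every $x_\mu$ for which $s\le(1-\epsilon)s_\mu$, and every point of $\Omega$ lies within $d^{-1/2}$ of some $\pm x_\nu$.*

*(c) Stability of the predictor. For any deterministic test input $x=x(d)$,*

$$
f(x;\Theta_s)-f(x;\Theta_0)-K_{NTK}(x,X)\,\alpha\ \longrightarrow\ 0\quad\text{in probability.}
$$

The estimator in (b) uses neither the initialization nor any training example. The observer in (a) knows all the other inputs, as in the informed-adversary model of [19], and has unlimited computation. Part (a) has no upper limit on $s$, so continued training does not restore an erased input.

**Mechanism:** The gradient-driven phase leaves a trace of each example in chaos components of high degree. Drift damps degree $k$ at rate $k$. At time $s$ the surviving trace has angular width $\sqrt s$ and carries about $b_L\alpha_\mu^2/\sqrt s$ nats. Locating it on the sphere costs $d\log(1/\sqrt s)\approx d\log d$ nats, and equating the two gives Eq. (12).

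The ongoing learning signal does not replenish the trace. Up to terms that cost $o(d)$ nats, the weights look like freely decaying traces in white noise (Lemma 4). Because each trace is narrow, an observer who cannot locate it precisely cannot locate it roughly either.

**Order of forgetting:** The coefficient $\alpha_\mu$ equals $(K_{NTK}^{-1})_{\mu\mu}$ times the leave-one-out error of the NTK predictor on example $\mu$, computed with the same initialization. The lifetime of an example therefore grows as the fourth power of this error. Given the data, $\alpha_\mu$ is Gaussian in the limit, so $\Pr(t_\mu>t)$ has a stretched exponential tail with exponent $1/2$.

## V. Discussion

The NDK determines what can be inferred from the weights of an infinitely wide network during Langevin learning. For ReLU networks in the regime of Theorem 3, the diffusive phase removes the identity of the training inputs while preserving the computed function. This is a precise form of compression by diffusion. It concerns the weights, whereas the proposal of [5] concerned hidden activations.

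The result also suggests a role for representational drift. A circuit could retain what it learned from an experience after its synapses have ceased to identify that experience. In the model, a relative synaptic change of order $1/(d\log d)$ is enough. Whether biological circuits behave this way is open.

The theorems have several limits. The width tends to infinity first, and we give no rate in $N$. The initial and prior variances are equal. Theorem 3 requires uniform inputs and Eq. (11), and its search takes time exponential in $d\log d$. Erasure means that an unknown input cannot be estimated. It does not mean that a supplied candidate cannot be tested for membership. Extending the transition to finite width, to $P$ proportional to $d$, and to feature learning remains open.

---

# Supplemental Information

We abbreviate $K_0=K_{GP}$ and $K_1=K_{NTK}$, and use the time variable $s$ throughout.

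## A. Gaussian Limit of the Chaos Components

Write $f_{>n}=\sum_{k>n}F_k$.

**Lemma 1.** *Under $\gamma$, on any finite set of inputs:*

*(i) finitely many $F_k(x)$ converge jointly, with all moments, to their law under $\gamma_\infty$;*

*(ii) $\nabla F_k(x)\cdot\nabla F_j(x')\to k\,\delta_{kj}C_k(x,x')$ in $L^2$;*

*(iii) $\lim_n\limsup_N\mathbb E[f_{>n}^2+|\nabla f_{>n}|^2]=0$.*

*Proof.* Given the hidden weights, $f$ is a centered Gaussian. Its variance and $|\nabla f|$ are bounded by a polynomial in $|z^1|/\sqrt N$, $|a|/\sqrt N$ and $\|W^l\|_{\rm op}/\sqrt N$ for $l\ge2$. All moments of $f$ and $|\nabla f|$ are therefore bounded in $N$.

Take finitely many copies $\Theta^j=e^{-\tau_j}\Theta+\sqrt{1-e^{-2\tau_j}}\,\Theta'_j$. Condition on their lower layers. The preactivations of the next layer are then Gaussian and independent across neurons. Their covariance is the weight correlation times the empirical Gram matrix of the preceding layer. The law of large numbers, applied layer by layer, shows that the outputs of all copies have a joint Gaussian limit with covariances given by Eq. (3).

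Let $\mathcal O_\tau f$ denote Eq. (5). An average over $m$ independent copies approximates it in $L^2$ to $O(m^{-1/2})$, uniformly in $N$. Hence finitely many $\mathcal O_\tau f(x)$ also have a joint centered Gaussian limit.

The point $e^{-k}$ is isolated in the compact set $\{0\}\cup\{e^{-j}:j\ge0\}$. So there is a polynomial $p$ with $|p(e^{-j})-\delta_{jk}|\le\epsilon$ for all $j$, and then

$$
\|p(\mathcal O_1)f-F_k\|_2\le\epsilon\|f\|_2 .
$$

Thus the $F_k$ have a joint Gaussian limit. Hypercontractivity gives convergence of their moments. Different degrees are orthogonal. Comparing coefficients in $\sum_k\rho^k\,\mathbb E F_k(x)F_k(x')\to Q^{L+1}$ identifies the covariances, which proves (i).

For (ii) we use the following result of [15]. If a vector whose entries lie in fixed Wiener chaoses converges in law to a Gaussian vector, with converging covariances, then the Gram matrix of its gradients differs from its mean by $o(1)$ in $L^2$. Here that mean is $k\delta_{kj}\mathbb E F_k(x)F_k(x')$.

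For (iii) we use convergence of the empirical NTK at Gaussian initialization, which holds for activations with a polynomially bounded weak derivative [20]. With the moment bounds, it gives $\mathbb E|\nabla f(x)|^2\to K_1(x,x)$. The usual NTK recursion agrees with Eq. (4), as one sees by differentiating Eq. (3) at $\rho=1$. Consequently

$$
\mathbb E|\nabla f_{>n}|^2\to\sum_{k>n}kC_k(x,x).
$$

Since $\mathbb E f_{>n}^2\le\mathbb E|\nabla f_{>n}|^2$, this proves (iii). ∎

## B. Convergence of the Dynamics and Sufficiency

### 1. Proof of Theorem 1(a)

The path law started from $\gamma$ has density $Ze^{\beta U(\Theta_0)}$ relative to the stationary path law. Also $Z\pi\le\gamma$. For every $q\ge0$ it follows that

$$
\mathbb E\big[\mathbf 1\{U(\Theta_0)\le R\}\,q(\Theta_u)\big]\le e^{\beta R}\,\mathbb E_\gamma q. \tag{B1}
$$

The variables $U(\Theta_0)$ are tight. So a quantity that is small in $L^1(\gamma)$ is small in probability along the dynamics, both at a fixed time and after integration over a bounded interval.

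The polynomial $F_k$ is an eigenfunction of the Ornstein–Uhlenbeck generator with eigenvalue $-k$. Itô's formula gives

$$
dF_k=-kF_k\,ds+\beta\sum_\mu\nabla F_k\cdot\nabla f(x_\mu)\,(y_\mu-f(x_\mu))\,ds+d\mathcal M_k,
$$

where $d\langle\mathcal M_k,\mathcal M_j\rangle=2\nabla F_k\cdot\nabla F_j\,ds$.

In the drift, we may replace $\nabla F_k(x)\cdot\nabla f(x_\mu)$ by $kC_k(x,x_\mu)$ with an error that vanishes in $L^1(\gamma)$. For degrees at most $n$ this follows from Lemma 1(ii). The rest is bounded by $\|\nabla F_k\|_4\|\nabla f_{>n}\|_2\|y_\mu-f(x_\mu)\|_4$, which is controlled by Lemma 1(iii).

By Lemma 1(ii), Eq. (B1) and the martingale central limit theorem, the $\mathcal M_k$ converge to independent Brownian motions with covariances $2kC_k$. The limits are independent of the initial values. Variation of constants now gives Eq. (6) for each $k\le n$, with a vanishing error and with free terms converging to $F_k^0$.

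Sum these equations over $k\le n$ on the training set. The resulting Volterra kernel is bounded by $\beta\|K_1\|$ for every $n$. By Grönwall's inequality, dropping $f_{>n}$ changes the solution in $L^1[0,s]$ by at most

$$
e^{\beta\|K_1\|s}\int_0^s|f_{>n}(X;\Theta_u)|\,du .
$$

This vanishes in probability when $N\to\infty$ and then $n\to\infty$. The same estimate holds in the Gaussian model. Thus each $F_k$ converges, jointly with the others. Lemma 1(iii) and Eq. (B1) then give convergence of $f$. ∎

### 2. Proof of Theorem 1(b)

Reweighting by the bounded continuous function $e^{-\beta U(\Theta_0)}$ shows that the stationary processes converge too, and that $Z$ has a positive limit. The Gaussian model therefore inherits reversibility with respect to $\pi_\infty\propto e^{-\beta U}\gamma_\infty$.

Let $\mathcal T_s$ be the transition semigroup of either model. Let $q$ be a bounded, almost everywhere continuous function of $f_{\rm train}$. Let $G$ be a bounded continuous function of finitely many $F_k(x_\mu)$. In both models, reversibility gives

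$$
\|\mathcal T_sq-G\|^2_{L^2(\pi)}
=\mathbb E_\pi\big[q(f_{\rm train}(0))\,q(f_{\rm train}(2s))\big]
-2\,\mathbb E_\pi\big[q(f_{\rm train}(0))\,G(F(s))\big]+\mathbb E_\pi G^2 . \tag{B2}
$$

Each term on the right converges by part (a). In the Gaussian model, $\mathcal T_sq$ depends only on $(F_k(x_\mu))_{k,\mu}$, so $G$ can be chosen to make the left side arbitrarily small. The same $G$ then works for all large $N$.

In either model, the density in the theorem is

$$
\ell=e^{-\beta U}\,\mathcal T_s\big(e^{\beta U}\mathbf 1_{\mathcal E}\big).
$$

Restricting the initial condition to $U\le R$ changes it in $L^1$ by at most $\Pr(U(\Theta_0)>R)$. This is small for large $R$, uniformly in $N$. Apply Eq. (B2) with $q=e^{\beta U}\mathbf 1_{\mathcal E}\mathbf 1_{U\le R}$. Finally, replace $f$ by $\sum_{k\le n}F_k$ in the bounded Lipschitz factor $e^{-\beta U}$, using Lemma 1(iii). ∎

## C. Divergence from the Posterior

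### 1. Proof of Theorem 1(c)

Put $h_s=d\mathsf P_s/d\pi=\mathcal T_s(Ze^{\beta U})$. The approximations in Sec. B show that $h_s$ under $\pi$ converges in law to its Gaussian counterpart. The function $h\log^2(1+h)$ is convex, so

$$
\mathbb E_\pi\big[h_s\log^2(1+h_s)\big]\le\mathbb E_\gamma(\log2+\beta U)^2=O(1).
$$

Hence $h_s\log h_s$ is uniformly integrable. It remains to compute the divergence in the Gaussian model.

Under $\pi_\infty$ the training outputs have law $\mathcal N(m,\Sigma)$, with $\Sigma=(K_0^{-1}+\beta)^{-1}$ and $m=\beta\Sigma Y$. Let $\Gamma(s)$ be their stationary autocovariance, which does not depend on $Y$.

The actual process and the stationary process have the same conditional law given $f_{\rm train}(0)$. Gaussian regression therefore gives $\langle f_{\rm train}(s)\rangle=m-\beta\Gamma(s)Y$. Comparing with Eq. (7),

$$
M_T(s)=\beta^2\Gamma(s). \tag{C1}
$$

Let $\zeta_s=\mathcal T_s(f_{\rm train}-m)$. By reversibility, $\zeta=\zeta_s(F(s))$ is the stationary conditional mean of $f_{\rm train}(0)-m$ given $F(s)$. Its covariance is $\Gamma=\Gamma(2s)$, and so is its cross-covariance with $f_{\rm train}(0)$. The regression residual is independent of $F(s)$. Thus $h_s$ depends only on $\zeta$.

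In the stationary process, $\zeta\sim\mathcal N(0,\Gamma)$. In the actual process $f_{\rm train}(0)\sim\mathcal N(0,K_0)$, so $\zeta$ is Gaussian with mean $-\beta\Gamma Y$ and covariance

$$
\Gamma+\Gamma\Sigma^{-1}(K_0-\Sigma)\Sigma^{-1}\Gamma=\Gamma+\beta^2\,\Gamma(K_0+T)\Gamma .
$$

The divergence between these two Gaussians, computed on the range of $\Gamma$, is Eq. (8). ∎

### 2. Low $T$ Limit

By Eq. (C1) and the spectral theorem, $M_T(s)=\int e^{-\omega s}\nu_T(d\omega)$ for a positive semidefinite matrix measure $\nu_T$ on $[0,\infty)$. The Laplace transform of the mean of Eq. (6) gives

$$
\hat M_T(z)=\frac{(T+\mathcal K(z))^{-1}-(T+K_0)^{-1}}{z},\qquad \mathcal K(z)=\sum_k\frac{k}{k+z}C_k. \tag{C2}
$$

Since $M_T$ decreases, $\hat M_T(1/s)\succeq(s/e)M_T(s)$. Also $\mathcal K(z)\succeq K_0/(1+z)$, and $\omega^2e^{-\omega s}\le s^{-2}$. These facts give

$$
M_T(s)\preceq e\,(1+1/s)\,K_0^{-1},\qquad M_T''(2s)\preceq s^{-2}M_T(s). \tag{C3}
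$$

The measures $\nu_T(d\omega)/(1+\omega)$ have bounded mass. Their integrals against $(1+\omega)/(z+\omega)$ converge as $T\to0$ by Eq. (C2). These functions determine finite measures on $[0,\infty]$, so the measures converge weakly there. Testing against $(1+\omega)e^{-\omega s}$ shows that $M_T(s)$ has a finite limit $M_0(s)$. This proves the first claim of Theorem 2.

Letting $z\to\infty$ shows that the limiting atom at infinity is $K_1^{-1}$. Since $z\mathcal K(z)=K_1-\hat V(z)$, where $\hat V$ is the Laplace transform of $V_\tau$,

$$
\hat M_0(z)=(K_1-\hat V(z))^{-1}-K_1^{-1}-K_0^{-1}/z. \tag{C4}
$$

## D. The ReLU Kernel

From now on $\phi$ is ReLU. Constants $C$ and $\lambda$ depend only on $L$, $\theta$ and $\epsilon$.

**Lemma 2.** *Each $C_k(c)$ is a polynomial of degree at most $k$ with nonnegative coefficients. Moreover,*

$$
|V_\tau(c)|\le\frac{C}{\sqrt{1-e^{-2\tau}c^2}},\qquad V_\tau(1)\le\frac C{\sqrt\tau},\qquad V_{2s}(1)\sim\frac{2b_L}{\sqrt s}\quad(s\to0), \tag{D1}
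$$

*and for $s\le1$,*

$$
V_{2s}(1)-V_{2s}(c)\le C\,\frac{1-c}{s}\,V_{2s}(1). \tag{D2}
$$

*Proof.* Let $J(u)=[\sqrt{1-u^2}+(\pi-\arccos u)u]/\pi$. By the arc-cosine formula [21], $Q^{L+1}=2^{-L}c_{L+1}$, where

$$
c_1=\rho c,\qquad c_{l+1}=\rho J(c_l).
$$

We have $0\le J,J'\le1$ and $J''(u)=1/(\pi\sqrt{1-u^2})$. The Taylor coefficients of $J$ are nonnegative, and every factor of $c$ carries a factor of $\rho$. This proves the first assertion.

Put $D=\rho\,\partial_\rho$ and $\rho=e^{-\tau}$, so that $V_\tau=2^{-L}D^2c_{L+1}$. Then

$$
Dc_{l+1}=c_{l+1}+\rho J'(c_l)Dc_l,
$$

so $|Dc_l|\le l$. Differentiating again,

$$
D^2c_{l+1}=\rho J'(c_l)D^2c_l+\rho J''(c_l)(Dc_l)^2+O(1).
$$

Convexity gives $1-J(u)\ge(1-u)/2$. Since $c_l\ge0$ for $l\ge2$, we obtain $1-c_l^2\ge2^{-L}(1-c_1^2)$ for all $l\le L$. This proves the first bound in Eq. (D1). The second follows from it and from the exponential decay of $V_\tau$ at large $\tau$.

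At $c=1$ and $\tau\to0$ we have $Dc_l\to l$, $1-c_l\sim l\tau$ and $J'(c_l)\to1$. Therefore

$$
V_\tau(1)\sim2^{-L}\sum_{l=1}^L\frac{l^2}{\pi\sqrt{2l\tau}},
$$

which is the stated asymptotic.

Finally, $C_k(1)-C_k(c)\le k(1-c)C_k(1)$ and $ke^{-ks}\le1/s$. Together with $V_s(1)\le CV_{2s}(1)$ for $s\le1$, this gives Eq. (D2). ∎

**Completion of Theorem 2.** The off-diagonal entries of $V_\tau$ are bounded by Eq. (D1). Hence $\hat V(z)\sim2b_L\sqrt{2\pi/z}\,I$, and Eq. (C4) gives $\hat M_0(z)\sim2b_L\sqrt{2\pi/z}\,K_1^{-2}$.

Every quadratic form of $M_0(s)$ is decreasing. Karamata's Tauberian theorem and the monotone density theorem give

$$
M_0(2s)\sim2b_Ls^{-1/2}K_1^{-2}.
$$

In Eq. (8) the determinant term is $O(\log(1/s))$. Since $\mathbb E|\alpha|^2=Y^\top K_1^{-2}Y+\operatorname{tr}(K_0K_1^{-2})$, Eq. (10) follows. ∎

We now work under the assumptions of Theorem 3. Call $X$ *regular* if $|x_\mu\cdot x_\nu|\le d^{-1/3}$ for all $\mu\ne\nu$. This has probability at least $1-2P^2e^{-d^{1/3}/2}$, which tends to one.

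**Lemma 3.** *For regular $X$ and large $d$, $K_1\succeq K_0\succeq\lambda I$. For every $k$, the training matrix of $C_k$ is at most $C\,C_k(1)\,K_0$.*

*Proof.* Let $G_j$ be the positive semidefinite matrix with entries $(x_\mu\cdot x_\nu)^j$. For $j\ge4$ its off-diagonal row sums are at most $Pd^{-4/3}\le\frac12$. Hence $\frac12I\preceq G_j\preceq2I$.

The coefficient of $c^4$ in the NNGP kernel is positive, so $K_0\succeq\lambda I$. It follows that $G_j\preceq CK_0$ for $j\ge4$. For $j\le3$, either the coefficient of $c^j$ in the NNGP kernel is positive, in which case $G_j\preceq CK_0$, or it vanishes in every $C_k$. Summing over monomials proves the claim. ∎

## E. Reduction to a Spiked Model

Let $\mathcal H_k$ be the reproducing kernel Hilbert space of $C_k$, with feature map $\psi_k$. Set $\mathcal H=\bigoplus_k\mathcal H_k$ and $\psi=\bigoplus_k\psi_k$. Let $\Lambda$ act as multiplication by $k$ on $\mathcal H_k$.

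We encode the state of the Gaussian model as $F_k(x)=\langle\xi,\psi_k(x)\rangle$. Under $\gamma_\infty$, $\xi$ is white noise on $\mathcal H$. Define

$$
g(x)=\Lambda e^{-s\Lambda}\psi(x).
$$

Then $S_s(x)=\langle\xi(s),g(x)\rangle$ and $\langle g(x),g(x')\rangle=V_{2s}(x\cdot x')$.

**Lemma 4.** *Let $X$ be regular, $s\ge\theta(d\log d)^{-2}$ and $d$ large. Condition the Gaussian model on $f_{\rm train}(0)=w$, where $|w|^2\le P\log d$. Then $|\alpha|^2\le CP\log d$ and*

$$
\xi(s)=\sum_\mu\alpha_\mu g(x_\mu)+r+\eta . \tag{E1}
$$

*Here $r\in\mathcal H$ is deterministic with $\|r\|^2\le CP\log d$. The noise $\eta$ is centered Gaussian with covariance at most $I$, and its law is at most $e^{CP\log(1/T)}\gamma_\infty$.*

By Eq. (11), both $P\log d$ and $P\log(1/T)$ are $o(d)$. Since $\mathbb E|w|^2\le P$, the condition on $w$ holds with probability tending to one.

*Proof.* Put $B=|Y|+|w|\le C\sqrt{P\log d}$. Lemma 3 gives

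$$
|\alpha|\le CB,\qquad |K_0^{1/2}\alpha|\le|K_1^{-1/2}(Y-w)|\le CB. \tag{E2}
$$

**The noise:** Its law does not depend on $Y$ or $w$, so take both to be zero. It is then the stationary law of $\xi(s)$ conditioned on $f_{\rm train}(0)=0$. Its covariance is at most that of $\pi_\infty$, which is at most $I$.

Given $\xi(s)$, the stationary covariance of $f_{\rm train}(0)$ is $\Sigma-\Gamma(2s)$. By Bayes' rule, the density of $\eta$ relative to $\pi_\infty$ is at most $\det(I-\Sigma^{-1}\Gamma(2s))^{-1/2}$. Equations (C1) and (C3) give

$$
\|\Sigma^{-1}\Gamma(2s)\|\le CT(1+1/s)\le\tfrac12 .
$$

Also $\pi_\infty\le\det(I+\beta K_0)^{1/2}\gamma_\infty$. The product of the two bounds is at most $[2(1+\beta P)]^{P/2}\le e^{CP\log(1/T)}$.

**The response:** Let $\Psi:\mathbb R^P\to\mathcal H$ have columns $\psi(x_\mu)$. For a possibly time-dependent target $y(u)$, the mean dynamics are

$$
\bar\xi'=-\Lambda\bar\xi+\beta\Lambda\Psi\big(y(u)-\Psi^\top\bar\xi\big). \tag{E3}
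$$

We read this equation degree by degree. If $\sum_k|\Psi_k^\top\bar\xi_k(0)|<\infty$, it reduces to a Volterra equation with a unique solution, as in Eq. (6). This covers initial values of the forms $\Psi v$ and $\Lambda\Psi v$, although the latter need not lie in $\mathcal H$.

For a constant target $y$, the equilibrium is $p(y)=\Psi(K_0+T)^{-1}y$, and $\|p(y)\|\le|K_0^{-1/2}y|$. Let $\Phi(u)y$ solve Eq. (E3) with target zero and initial value $p(y)$. By uniqueness, $\Phi'(u)y$ solves the same equation with initial value $-\beta\Lambda\Psi y$.

Starting from the prior, the mean state is $p(Y)-\Phi(u)Y$. The regression argument of Sec. C therefore identifies

$$
\Phi(u)=\beta\operatorname{Cov}_{\pi_\infty}(\xi,\zeta_u).
$$

Under $\pi_\infty$, $\xi$ has covariance at most $I$, $\zeta_u$ has covariance $\Gamma(2u)$, and $\partial_u\zeta_u$ has covariance $\Gamma''(2u)$. Cauchy–Schwarz and Eq. (C3) give

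$$
\|\Phi(u)y\|+u\,\|\Phi'(u)y\|\le C(1+u^{-1/2})\,|K_0^{-1/2}y| . \tag{E4}
$$

**The mean:** The conditional mean solves Eq. (E3) with target $Y$ and initial value $\Psi K_0^{-1}w$. Put $\tilde y(u)=Y-K_{NDK}(u)\alpha$, so that $\tilde y(0)=w$ and $\tilde y'(u)=V_u\alpha$. We claim that

$$
\bar\xi(u)=\Lambda e^{-u\Lambda}\Psi\alpha
+\Big[p(\tilde y(u))-\int_0^u\Phi(u-v)V_v\alpha\,dv\Big]
+T\Phi(u)K_0^{-1}w+T\Phi'(u)\alpha . \tag{E5}
$$

The first term solves Eq. (E3) with target $K_{NDK}(u)\alpha$. The bracket solves it with target $\tilde y(u)$. The last two terms solve it with target zero. The targets sum to $Y$, and the initial values sum to

$$
\Lambda\Psi\alpha+p(w)+T\,p(K_0^{-1}w)-\Lambda\Psi\alpha=\Psi K_0^{-1}w .
$$

This proves Eq. (E5). At $u=s$ its first term is $\sum_\mu\alpha_\mu g(x_\mu)$. Let $r$ be the sum of the other terms.

Lemma 3 gives $K_{NDK}(u)\preceq CK_0$ and $V_v\preceq CV_v(1)K_0$. With Eq. (E2),

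$$
|K_0^{-1/2}\tilde y(s)|\le CB,\qquad |K_0^{-1/2}V_v\alpha|\le CV_v(1)B .
$$

The first bound controls $p(\tilde y(s))$. By the second and Eq. (E4), the integral has norm at most

$$
CB\int_0^s\big(1+(s-v)^{-1/2}\big)V_v(1)\,dv\le CB .
$$

Here we used $\int_0^\infty V_v(1)\,dv=K_1(x,x)$ and $V_v(1)\le Cv^{-1/2}$.

The last two terms of Eq. (E5) have norm at most $CT(1+s^{-3/2})B$. This is at most $CB$ because $T\le d^{-4}$. Hence $\|r\|\le CB$. ∎

## F. Proof of the Erasure Transition

### 1. A Single Spike Below Threshold

**Lemma 5.** *Fix $\kappa,\delta\in(0,1)$. Let $x$ be uniform on the sphere, and observe $\xi=a\,g(x)+\text{white noise}$. Suppose that $|a|\le\log d$ and $a^2V\le2(1-\kappa)\,d\log d$. For large $d$, uniformly in $a$ and $s$, every estimator satisfies*

$$
\Pr(|\hat x\cdot x|\ge\delta)\le e^{-\delta^4d/20}.
$$

*Proof.* The likelihood ratio relative to white noise is $R_x=\exp(a\langle\xi,g(x)\rangle-a^2V/2)$. Define

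$$
\tilde R_x=R_x\,\mathbf 1\{R_x\le d^{(1-\kappa/2)d}\}.
$$

When the spike is at $x$, $\log R_x\sim\mathcal N(a^2V/2,\,a^2V)$. Truncation therefore discards probability at most $\exp(-\kappa^2d\log d/16)$.

Let $x'$ be an independent copy of $x$ and put $c=x\cdot x'$. Write $\mathbb E_0$ for expectation under white noise. By Eq. (D1),

$$
\mathbb E_0\tilde R_x\tilde R_{x'}\le\min\Big\{d^{(1-\kappa/2)d},\ \exp\big(Ca^2/\sqrt{1-c^2}\big)\Big\}.
$$

The spherical cap bound gives $\Pr(\sqrt{1-c^2}\le\sigma)\le\sigma^{d-1}$. Split at $\sigma=d^{-1+\kappa/4}$. Below this value use the first bound in the minimum. Above it, the second bound is $e^{o(d)}$. Since $\mathbb E c^{2m}\le(2m/d)^m$,

$$
\mathbb E_{x,x'}\big[c^{2m}\,\mathbb E_0\tilde R_x\tilde R_{x'}\big]\le d^{\,1-\kappa d/4}+e^{o(d)}(2m/d)^m .
$$

Cauchy–Schwarz for tensors gives

$$
\delta^{2m}\,\mathbb E_x\mathbb E_0\big[\tilde R_x\mathbf 1\{|\hat x\cdot x|\ge\delta\}\big]
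\le\mathbb E_0\big\langle\hat x^{\otimes2m},\mathbb E_x\tilde R_x\,x^{\otimes2m}\big\rangle
\le\Big(\mathbb E_{x,x'}\big[c^{2m}\,\mathbb E_0\tilde R_x\tilde R_{x'}\big]\Big)^{1/2}.
$$

Take $m=\lfloor\delta^4d/8\rfloor$, so that $(2m/d)^m\delta^{-4m}\le4^{-m}$. The success probability is then at most $2^{-m}e^{o(d)}$ plus terms whose logarithms are of order $-d\log d$. This proves the claim. ∎

### 2. Proof of Theorem 3(a)

By symmetry take $\mu=1$. We first work in the Gaussian model.

For regular $X$, let $\mathcal E_X$ be the set of $w$ satisfying

$$
|w|^2\le P\log d,\qquad|\alpha_1|\le\log d,\qquad s\ge(1+\epsilon)s_1 .
$$

For other $X$, let it be empty. Exchangeability and Lemma 3 give

$$
\mathbb E[\alpha_1^2;\,X\text{ regular}]=P^{-1}\,\mathbb E[|\alpha|^2;\,X\text{ regular}]\le C.
$$

Replacing the event in the theorem by $\{w\in\mathcal E_X\}$ therefore changes the expectation by $o(1)$.

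**Discretizing the amplitudes:** On this event, round each coordinate of $\alpha$ toward zero to obtain $a\in d^{-2}\mathbb Z^P$. The rounding changes Eq. (E1) by a vector of norm at most $Pd^{-2}\sqrt V=o(1)$, which we absorb into $r$.

The amplitude $a_1$ satisfies the hypotheses of Lemma 5 for some $\kappa=\kappa(\epsilon)>0$. If $s\le1/d$, Eqs. (12) and (D1) give

$$
a_1^2V/2\le(1+o(1))(1+\epsilon)^{-1/2}\,d\log d .
$$

If $s>1/d$, then $a_1^2V\le C\sqrt d\,\log^2d$.

Let $\mathcal A$ be the set of grid points with $|a|\le d$ whose first coordinate satisfies these hypotheses. It does not depend on $X$, and $|\mathcal A|\le(3d^3)^P=e^{o(d)}$.

**Changing measure:** Let $\mathsf Q_{X,a}$ be the law of $\sum_\nu a_\nu g(x_\nu)$ plus white noise. Let $E$ be the event $|\hat x\cdot x_1|\ge\delta$. Lemma 4, the Cameron–Martin formula and Cauchy–Schwarz give, for $w\in\mathcal E_X$,

$$
\Pr(E\mid X,w)\le e^{CP\log(1/T)}\,e^{\|r\|^2/2}\,\mathsf Q_{X,a}(E)^{1/2}
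\le e^{o(d)}\sum_{a'\in\mathcal A}\mathsf Q_{X,a'}(E)^{1/2}.
$$

Fix $x_2,\dots,x_P$ and $a'$. All spikes but the first are then known and can be subtracted. Average over $x_1$, using Jensen's inequality and Lemma 5. Uniformly over estimators,

$$
\mathbb E\big[(\hat x\cdot x_1)^2\,\mathbf 1\{w\in\mathcal E_X\}\big]\le\delta^2+e^{o(d)-\delta^4d/40}. \tag{F1}
$$

**Returning to the network:** Fix $d$ and $x_2,\dots,x_P$. Let $\ell_{N,x}$ be the density of Theorem 1(b) for $x_1=x$ and the set $\mathcal E_X$, whose boundary is null. The optimal value of the left side of Eq. (F1) at width $N$ is

$$
v_N=\mathbb E_\gamma\,\lambda_{\max}\big(\mathbb E_x[\ell_{N,x}\,xx^\top]\big).
$$

Let $x^1,\dots,x^n$ be independent uniform points. By convexity,

$$
v_N\le\mathbb E_{x^1,\dots,x^n}\mathbb E_\gamma\,\lambda_{\max}\Big(\frac1n\sum_j\ell_{N,x^j}\,x^jx^{j\top}\Big).
$$

The eigenvalue is a Lipschitz function of the $n$ densities, and its $\gamma$-expectation is at most one. Theorem 1(b), Lemma 1(i) and dominated convergence show that the right side converges to the same expression in the Gaussian model.

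Now let $n\to\infty$. The law of large numbers in $L^1$ gives $\limsup_Nv_N\le v_\infty$, and Eq. (F1) bounds $v_\infty$. Average over $x_2,\dots,x_P$, then let $d\to\infty$ and $\delta\to0$. ∎

### 3. Proof of Theorem 3(b)

In this range of times $V\asymp d\log d$. Put $H=\sqrt{2Vd\log d}$, which is also of order $d\log d$. Condition on $X$ and $w$ as in Lemma 4. Then

$$
S_s(x)=\sum_\nu\alpha_\nu V_{2s}(x\cdot x_\nu)+\langle r,g(x)\rangle+\eta(x),\qquad \eta(x)=\langle\eta,g(x)\rangle .
$$

The middle term is at most $\sqrt V\,\|r\|=o(H)$ in absolute value.

**Noise:** The field $\eta(x)$ has variance at most $V$. By Eq. (D2), its increments have standard deviation at most $C\sqrt{V/s}\,|x-x'|$.

Cover the sphere by at most $(3/\sqrt s)^d=\exp[(1+o(1))d\log d]$ balls of radius $\sqrt s$. On each ball, the Sudakov–Fernique comparison with a linear Gaussian field bounds the expected supremum by $C\sqrt{Vd}=o(H)$. The Borell–TIS inequality and a union bound give

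$$
\sup_x|\eta(x)|\le(1+\epsilon/16)H
$$

with probability tending to one. At the $P$ net points nearest to the training inputs, a union bound gives the sharper estimate $|\eta|\le C\sqrt{V\log d}=o(H)$.

**Signal:** By regularity, each $x$ has $|x\cdot x_\nu|>0.9$ for at most one $\nu$. By Eq. (D1), all the other examples together contribute at most $C\sqrt P\,|\alpha|=o(d)$.

Suppose that $x$ is farther than $d^{-1/2}$ from every $\pm x_\nu$. Then $1-(x\cdot x_\nu)^2\ge1/(2d)$, so the one remaining example contributes at most $C\sqrt d\,|\alpha|=o(d)$. Hence $x\notin\Omega$.

Suppose instead that $s\le(1-\epsilon)s_\mu$, and let $x$ be the net point nearest to $x_\mu$. Equation (D2) gives $V_{2s}(x\cdot x_\mu)=(1-o(1))V$. Equations (12) and (D1) give

$$
|\alpha_\mu|V\ge(1-o(1))(1-\epsilon)^{-1/4}H .
$$

Since $(1-\epsilon)^{-1/4}\ge1+\epsilon/4$, we conclude that $x\in\Omega$.

For fixed $d$, these conclusions involve only $\alpha$ and finitely many values of $S_s$, and the threshold inequalities hold with slack. Theorem 1(a) transfers them to the network. The tail of the series in Eq. (13) is controlled by Lemma 1(iii) and Eq. (B1). ∎

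### 4. Proof of Theorem 3(c)

By Theorem 1(a), it suffices to work in the Gaussian model. Let $X$ be regular and $|w|^2\le P\log d$. Put $f^0=\sum_kF_k^0$ and $A(u)=\beta\int_0^u(Y-f_{\rm train})\,dv$. Integration by parts in Eq. (6) gives

$$
f(u,x)=f^0(u,x)+K_1(x,X)A(u)-\int_0^uV_{u-v}(x,X)A(v)\,dv. \tag{F2}
$$

The time increments of $f^0$ have variance at most $C|u-v|$. Gaussian chaining therefore gives

$$
\mathbb E\sup_{u\le s}|f^0(u,x)-f^0(0,x)|^2\le Cs .
$$

In particular, $\sup_{u\le s}|f^0_{\rm train}(u)-w|\le\sqrt{sP\log d}$ with probability tending to one. Equation (D1) and regularity also give

$$
\int_0^s\|V_v\|\,dv\le C(\sqrt s+Ps)\le C\sqrt s .
$$

Compare $A$ with $A^*(u)=(I-e^{-\beta K_1u})\alpha$. Variation of constants in $TA'=Y-f_{\rm train}$ yields

$$
\sup_{u\le s}|A-A^*|\le\lambda^{-1}\Big(\sqrt{sP\log d}+C\sqrt s\,\sup_{u\le s}|A|\Big).
$$

Since $|A^*|\le|\alpha|\le C\sqrt{P\log d}$, the left side is at most $C\sqrt{sP\log d}$.

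For a test input, $|K_1(x,X)|\le C\sqrt P$ and $\int_0^s|V_v(x,X)|\,dv\le C\sqrt{Ps}$. Substituting into Eq. (F2),

$$
|f(s,x)-f(0,x)-K_1(x,X)\alpha|\le|f^0(s,x)-f^0(0,x)|+CP\sqrt{\log d}\,\big(\sqrt s+e^{-\lambda\beta s}\big).
$$

The right side tends to zero in probability, because $P=o(d)$, $s\asymp(d\log d)^{-2}$ and $\beta\ge d^4$. ∎
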